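# Generalized Belief Transport: A Short Proof of the Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Background Materials

**Sequential Belief Transport.** In *Generalized Belief Transport* (GBT) [Wang et al., 2023], a learner couples a distribution on data with a belief on hypotheses by a transport plan. After an observation, the corresponding row of the plan is normalized and becomes the next belief. Theorem 10 of that paper treats the (**PS**) model, in which the learner knows the data distribution, with both marginals enforced exactly. It says that the belief settles on a single hypothesis, whose law is the initial belief. This note proves the theorem from one four-entry identity and Pythagoras' theorem.

Formally, let $\mathcal D=\{1,\dots,n\}$ be the data, $\mathcal H=\{1,\dots,m\}$ the hypotheses, and $\Delta=\mathcal P(\mathcal H)$ the closed simplex of beliefs, with vertices $\delta_j$. Fix a cost $C\in\mathbb R^{n\times m}$, a data distribution $\eta\in\mathcal P(\mathcal D)$ and parameters $\epsilon=(\epsilon_P,\infty,\infty)$ with $0<\epsilon_P<\infty$. Data of probability zero are discarded, so that every $\eta(i)>0$. The plan at $\theta\in\Delta$ is the entropic optimal transport (EOT) plan

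$$P(\theta)=\underset{P\ge 0,\ P\mathbf 1=\eta,\ P^T\mathbf 1=\theta}{\arg\min}\ \Big\{\langle C,P\rangle+\epsilon_P\sum_{i,j}(P_{ij}\ln P_{ij}-P_{ij})\Big\}, \tag{1}$$

where $0\ln 0=0$. It is well defined because the objective is continuous and strictly convex on a nonempty polytope. Given independent observations $D_1,D_2,\dots$ with law $\eta$, the beliefs are

$$\Theta_0=\theta_0,\qquad \Theta_{k+1}=T_{D_{k+1}}(\Theta_k),\qquad\text{where } T_i(\theta)(j)=P(\theta)_{ij}/\eta(i).$$

As in Wang et al. [2023], the hypotheses are assumed distinguishable:

**(A)** No two columns of $C$ differ by an additive constant.

**Earlier Proofs.** The only earlier proof known to us is the original one, which builds on Wang et al. [2020]. It applies Jensen's inequality to a quadratic potential and classifies the equality cases using the cross-ratio equivalence of Wang et al. [2019]. It then extracts a uniform gap away from the vertices by compactness, a step that relies on continuity of $T_i$ up to the boundary of $\Delta$. A contradiction along a subsequence drives the mass to the corners, and a further estimate finds the mass of each corner.

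For Bayes' rule with a fixed likelihood, the analogous result has a short proof by Bauer and Bernard [2011], in the setting of repeated quantum measurements; see also Amini et al. [2011]. Bauer and Bernard apply the martingale convergence theorem, pass to the limit in Bayes' formula, and solve the resulting fixed-point equations. We borrow their outline: obtain a martingale limit, show that it is a vertex, and read its law from its mean. In GBT, however, the update is defined only implicitly by (1). A direct adaptation would again need continuity of $T_i$ and a classification of fixed points.

The simplification here is to pass to the limit in the cross-ratio identity instead of the update rule. This identity relates two possible posteriors by a constant that does not depend on the current belief. Both posteriors have the same limit $Y$, so the identity becomes

$$Y(j)Y(j')=\lambda\,Y(j)Y(j'),\qquad \lambda\ne1.$$

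No regularity of $T_i$, fixed-point classification, uniform gap or decomposition of the simplex is needed. Neither Sinkhorn's scaling theorem nor Doob's convergence theorem is used. The identity itself is classical (compare cyclical invariance in Bernton et al. [2021]), and we include its proof.

## 2 Proofs

**Notations.** The Euclidean norm is $\|\cdot\|$. For data $i,i'$ and hypotheses $j,j'$, write

$$\lambda=\lambda_{ii'jj'}=\exp\big((C_{ij'}+C_{i'j}-C_{ij}-C_{i'j'})/\epsilon_P\big).$$

Assumption (A) says exactly that for every $j\neq j'$ there are $i,i'$ with $\lambda\ne1$.

**Lemma 1.** *For every $\theta\in\Delta$ and all $i,i',j,j'$, the plan $P=P(\theta)$ satisfies*

$$P_{ij}P_{i'j'}=\lambda\,P_{ij'}P_{i'j}. \tag{2}$$

*Proof.* The claim is trivial if $i=i'$ or $j=j'$. Otherwise, suppose the left side is larger, so that $P_{ij},P_{i'j'}>0$. Subtract a small $t>0$ from these two entries and add $t$ to $P_{ij'}$ and $P_{i'j}$. The marginals are unchanged. The objective in (1) is continuous at $t=0$, and its derivative for small $t>0$ is

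$$\epsilon_P\ln\frac{\lambda\,(P_{ij'}+t)(P_{i'j}+t)}{(P_{ij}-t)(P_{i'j'}-t)}<0.$$

This contradicts minimality. Exchanging $j$ and $j'$ rules out the opposite inequality. □

**Theorem 2 (PS)** [Wang et al., 2023, Theorem 10]. *Assume (A). For every $\theta_0\in\Delta$, the beliefs $\Theta_k$ converge in $L^2$, and hence in probability, to a random vertex $Y$ of $\Delta$, with $\mathbb P(Y=\delta_j)=\theta_0(j)$ for every $j\in\mathcal H$.*

*Proof.* Step 1: the limit exists. The column constraint in (1) reads $\sum_i\eta(i)T_i(\theta)=\theta$, so $(\Theta_k)$ is a martingale. For $l\ge k$, the difference $\Theta_l-\Theta_k$ is therefore orthogonal to $\Theta_k$ in $L^2$, and

$$\mathbb E\|\Theta_l-\Theta_k\|^2=\mathbb E\|\Theta_l\|^2-\mathbb E\|\Theta_k\|^2. \tag{3}$$

Thus $\mathbb E\|\Theta_k\|^2$ is nondecreasing. It is at most $1$, so it converges, and (3) shows that $(\Theta_k)$ is Cauchy in $L^2$. The limit $Y$ takes values in $\Delta$ and has mean $\theta_0$.

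Step 2: the limit is a vertex. Each datum $i$ is drawn with probability $\eta(i)>0$, independently of $\Theta_k$, so

$$\eta(i)\,\mathbb E\|T_i(\Theta_k)-\Theta_k\|^2\le \mathbb E\|\Theta_{k+1}-\Theta_k\|^2\longrightarrow0.$$

Hence $T_i(\Theta_k)\to Y$ in $L^2$ for *every* $i$. Given $j\ne j'$, choose $i,i'$ with $\lambda\neq1$. Dividing (2) by $\eta(i)\eta(i')$ gives

$$T_i(\Theta_k)(j)\;T_{i'}(\Theta_k)(j')=\lambda\;T_i(\Theta_k)(j')\;T_{i'}(\Theta_k)(j).$$

A product of two $L^2$-convergent sequences converges in $L^1$. So $Y(j)Y(j')=\lambda Y(j)Y(j')$, that is, $Y(j)Y(j')=0$, almost surely. As this holds for all $j\ne j'$, the limit $Y$ is almost surely a vertex. Consequently $\mathbb P(Y=\delta_j)=\mathbb E[Y(j)]=\theta_0(j)$. □

## 3 Additional Results

The proof of the theorem is complete. This section checks its scope and shows that the same identity also yields a rate.

### 3.1 Boundary Cases

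**Zeros in the marginals.** Section 2 allows zeros in $\theta_0$. The original proof also divides by $\eta(i)$, and (A) must be read after data of probability zero have been discarded. Otherwise the statement is false: if $\eta$ is a point mass, then $\Theta_k=\theta_0$ for all $k$, whatever the cost.

**Infinite costs.** A cost $C=-\log M$ has infinite entries when $M$ has zeros. Theorem 2 still holds whenever the process is defined, meaning that (1) has a plan of finite cost at every belief visited. Put $K_{ij}=e^{-C_{ij}/\epsilon_P}\geq 0$, and read (A) as saying that no column of $K$ is a multiple of another. Replace (2) by

$$K_{ij'}K_{i'j}\,P_{ij}P_{i'j'}=K_{ij}K_{i'j'}\,P_{ij'}P_{i'j}.$$

If one side were larger, it would be positive. Since $P$ has finite cost, all four costs would then be finite, and the exchange in Lemma 1 would give a contradiction. Step 2 now yields $(K_{ij'}K_{i'j}-K_{ij}K_{i'j'})\,Y(j)Y(j')=0$, and (A) provides $i,i'$ for which the first factor is nonzero.

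### 3.2 Rate of Convergence

We return to finite costs and take $m\ge2$. We use the potential $\sqrt{\theta(j)\theta(j')}$, borrowed from the study of quantum trajectories [Cardona et al., 2019, Benoist et al., 2024]. Set

$$R=\max_{i,i',j,j'}\lambda_{ii'jj'},\qquad \gamma=\frac1{R^2}\min_{j\ne j'}\sum_{i<i'}\eta(i)\eta(i')\Big(\sqrt{\lambda_{ii'jj'}}-1\Big)^2 .$$

Every $\lambda$ lies in $[1/R,R]$, which gives $\gamma<1$. Assumption (A) gives $\gamma>0$.

**Proposition 3.** *Under the assumptions of Theorem 2,*

$$\mathbb E\|\Theta_k-Y\|^2\le(m-1)(1-\gamma)^{k/2}\qquad\text{for all }k\ge 0.$$

*In particular, $\Theta_k\to Y$ almost surely.*

*Proof.* Let $P=P(\theta)$. Summing (2) gives a lower bound on every entry:

$$\eta(i)\theta(j)=\sum_{i',j'}P_{ij'}P_{i'j}\le R\sum_{i',j'}P_{ij}P_{i'j'}=R\,P_{ij}. \tag{4}$$

For $j\ne j'$, Lagrange's identity followed by (2) and (4) gives

$$\begin{aligned}
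\theta(j)\theta(j')-\Big(\sum_i\sqrt{P_{ij}P_{ij'}}\Big)^2
&=\sum_{i<i'}\Big(\sqrt{P_{ij}P_{i'j'}}-\sqrt{P_{ij'}P_{i'j}}\Big)^2\\
&=\sum_{i<i'}\Big(\sqrt{\lambda_{ii'jj'}}-1\Big)^2P_{ij'}P_{i'j}\ \ge\ \gamma\,\theta(j)\theta(j').
\end{aligned}$$

The sum $\sum_i\sqrt{P_{ij}P_{ij'}}$ is the expectation of $\sqrt{\Theta_{k+1}(j)\Theta_{k+1}(j')}$ given $\Theta_k=\theta$. By induction,

$$\mathbb E\sqrt{\Theta_k(j)\Theta_k(j')}\le(1-\gamma)^{k/2}\sqrt{\theta_0(j)\theta_0(j')}.$$

Let $l\to\infty$ in (3). Since $\|Y\|=1$, and $x\le\sqrt x$ on $[0,1]$,

$$\mathbb E\|\Theta_k-Y\|^2=1-\mathbb E\|\Theta_k\|^2=\sum_{j\ne j'}\mathbb E[\Theta_k(j)\Theta_k(j')]\le(1-\gamma)^{k/2}\sum_{j\ne j'}\sqrt{\theta_0(j)\theta_0(j')}.$$

The last sum is at most $m-1$, by $\sqrt{ab}\le(a+b)/2$. The bound is summable in $k$, so $\sum_k\|\Theta_k-Y\|^2<\infty$ almost surely. □

## References

Hadis Amini, Pierre Rouchon, and Mazyar Mirrahimi. Design of strict control-Lyapunov functions for quantum systems with QND measurements. arXiv:1103.1365, 2011.

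Michel Bauer and Denis Bernard. Convergence of repeated quantum non-demolition measurements and wave function collapse. arXiv:1106.4953, 2011.

Tristan Benoist, Linda Greggio, and Clément Pellegrini. Exponentially fast selection of sectors for quantum trajectories beyond non demolition measurements. arXiv:2407.18864, 2024.

Espen Bernton, Promit Ghosal, and Marcel Nutz. Entropic optimal transport: geometry and large deviations. arXiv:2102.04397, 2021.

Gerardo Cardona, Alain Sarlette, and Pierre Rouchon. Exponential stabilization of quantum systems under continuous non-demolition measurements. arXiv:1906.07403, 2019.

Junqi Wang, Pei Wang, and Patrick Shafto. Sequential cooperative Bayesian inference. In *International Conference on Machine Learning*, pages 10039–10049. PMLR, 2020.

Junqi Wang, Pei Wang, and Patrick Shafto. Generalized belief transport (with supplementary material). *Advances in Neural Information Processing Systems*, 36, 2023.

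Pei Wang, Pushpi Paranamana, and Patrick Shafto. Generalizing the theory of cooperative inference. In *Artificial Intelligence and Statistics*, 2019.
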